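# THE COST OF LIMITED MEMORY IN STRONGLY CONVEX WEAKLY CONSTRAINED VARIATIONAL DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the work of weakly constrained variational data assimilation grows when only part of the trajectory can be stored. The objective function has horizon $N$ and is smooth and strongly convex with condition number $\kappa$. The observation operators may be nonlinear. Work is counted in evaluations of single optimality conditions. Let $r\ge1$ be an integer, let $\epsilon\le(N\kappa)^{-40r}$ be the required accuracy, and put $K=\sqrt\kappa\log(1/\epsilon)$. We prove that $O(rN^{1/r})$ stored states suffice to solve the problem with $N(CK)^r$ evaluations. Conversely, if $\kappa\ge C$ and the state dimension is at least $K^{r+4}$, every method that stores at most $cN^{1/r}/r^2$ states needs $(cK/(rN))^{r+1}$ evaluations in the worst case. Here $c$ and $C$ are absolute constants, and the method may be randomized and may encode its memory in any way. In this regime the two bounds determine the exponent of $K$, except near the storage levels at which it jumps. In particular, work linear in $K$ requires storing a constant fraction of the trajectory.

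**Key words.** data assimilation, checkpointing, multiple shooting, time-space tradeoff, oracle complexity

**AMS subject classifications.** 62M99, 65K10, 68Q17, 90C60

## 1. Introduction

Data assimilation reconstructs the history of a system from an imperfect model and noisy measurements. The states $x_0,\dots,x_N\in\mathbb R^J$ and the data $y_j$ are related by

$$x_0=x_B+\eta_B,\qquad x_{j+1}=M_j(x_j)+\eta_j,\qquad y_j=H_j(x_j)+\eta_j^o,\tag{1.1}$$

where the errors are independent centered normal vectors with positive definite covariances $Q_B$, $Q_j$, and $R_j$. The most likely trajectory $x^*$ minimizes the *weakly constrained* objective function

$$\Gamma(x_{0:N})=\sum_{j=0}^N\gamma_j(x_j)+\sum_{j=0}^{N-1}\phi_j(x_j,x_{j+1}).\tag{1.2}$$

Here $\phi_j=\frac12\|x_{j+1}-M_j(x_j)\|^2_{Q_j^{-1}}$ and $\gamma_j=\frac12\|y_j-H_j(x_j)\|^2_{R_j^{-1}}$, and $\gamma_0$ also contains $\frac12\|x_0-x_B\|^2_{Q_B^{-1}}$. Each optimality condition involves three consecutive states:

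$$\theta_j(x_{j-1},x_j,x_{j+1}):=\nabla_{x_j}\Gamma=0,\qquad 0\le j\le N.\tag{1.3}$$

When $J$ is large, storing $N+1$ states may be impossible. Without model error, the remedy is cheap. Griewank's binomial checkpointing [8] computes a gradient from $rN^{1/r}$ stored states at the price of about $r$ forward sweeps. With model error, all states are unknowns. Logarithmic-space smoothing [3] still applies, but each of its checkpoints is a whole distribution, which takes $J^2$ numbers even in the linear case.

Anitescu, Zeng, and Constantinescu [1] regenerate the states from $x_0$ by solving (1.3) for $x_{j+1}$. This takes a constant number of vectors, but the recursion can grow exponentially. Xu and Anitescu [14] restart it at $d$ pairs of checkpoints and prove, under observability and small nonlinearity, a condition number bound independent of $N$. Their theorem fixes the length of the shooting intervals, so that $d$ is proportional to $N$. With $d$ proportional to $\sqrt N$, they observe slower convergence. We ask whether this behavior belongs to shooting or to the problem. *What does it cost to minimize (1.2), by any method, with far fewer than $N$ stored states?*

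We answer this question for smooth, strongly convex objectives, in the worst case, at high accuracy and in high dimension. With condition number $\kappa$ and accuracy $\epsilon$, a full-memory accelerated method takes $O(K)$ sweeps, where

$$K=\sqrt\kappa\,\log(1/\epsilon).$$

We show that with $N^\alpha$ stored states the optimal work is $K^{\lceil1/\alpha\rceil}$, up to factors that depend on neither $\kappa$ nor $\epsilon$. This holds when $1/\alpha>1$ is not an integer and $N$ is large. Thus the number $r$, which is a factor in the cost of checkpointing without model error, becomes an exponent. The first jump, from $K$ to $K^2$, has already occurred when the storage is a small constant fraction of $N$.

The main contribution is the lower bound. It uses the memory model of Woodworth and Srebro [13]. Earlier lower bounds in that model concern nonsmooth minimization [10, 11] or feasibility problems [4, 15], with enough memory for at least one full iterate. With a few full iterates our problem is easy, so those bounds do not apply. The closest in structure is that of Blanchard [4], where costs multiply across nested scales, as they do in pebbling [9]. We also borrow the splitting of a quadratic between two parties that must alternate [2], the reduction of adaptive queries to block Krylov spaces [6], and the treatment of memory as advice that can be guessed [7]. To these we add two ingredients. The first is a quadratic problem whose solution is hard to recompute even with advice of a fixed fraction of its length. The second is a way to nest such problems in time without losing smoothness or strong convexity. The upper bound is recursive partial minimization, which is used with cutting planes in [5].

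Section 2 defines the computational model and proves the upper bound. Section 3 constructs the hard problems, and Section 4 proves the lower bound. The appendices give versions of the lower bound for constant model error covariance and for nonlinear models with linear observations.

## 2. Nested checkpointing approach

Throughout, $N\ge2$, $\kappa\ge2$, and $r\ge1$ is an integer. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**DEFINITION 2.1.** *The class $\mathcal F(N,J,\kappa)$ consists of the functions (1.2), with $M_j$ and $H_j$ twice continuously differentiable, for which $\|x^*\|\le1$ and*

$$\kappa^{-1}I\preceq\nabla^2\Gamma\preceq I\quad\text{on }\mathbb R^{(N+1)J}.\tag{2.1}$$

The second derivative of $M_j$ enters $\nabla^2\Gamma$ multiplied by an unbounded residual. Hence (2.1) forces $M_j$ to be affine, and the nonlinearity in this class lies in $H_j$. Appendix B treats the opposite arrangement.

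We measure storage in bits, counting $J\log_2(1/\epsilon)$ bits as one state. A count of real vectors would allow a trajectory to be hidden in the digits of one of them.

**DEFINITION 2.2.** *An $s$-state method with $W$ steps keeps a string of $\lfloor sJ\log_2(1/\epsilon)\rfloor$ bits, initially zero. At step $t=1,\dots,W$ it does the following.*

(a) *From $t$ and the string, it forms an index $j$ and submits vectors $x_{j-1},x_j,x_{j+1}$, omitting indices outside the horizon. It may write $x_j$ to a write-only output.*

(b) *It receives $\theta_j(x_{j-1},x_j,x_{j+1})$ exactly and updates the string.*

*These operations are arbitrary measurable maps. They may depend on a random seed, which is independent of $\Gamma$ and is stored for free. The method succeeds if it writes each state once, with $\|x_j-x_j^*\|\le\epsilon$.*

We need the following result on inexact acceleration. Let $\Phi$ satisfy the bounds in (2.1) and have minimizer $u^*$. Let $u_0=\tilde u_0=0$ and

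$$u_k=\tilde u_{k-1}-\nabla\Phi(\tilde u_{k-1})-e_k,\qquad \tilde u_k=u_k+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(u_k-u_{k-1}),\tag{2.2}$$

where $\|e_k\|\le\Delta$. Then [12, Proposition 4], after summing a geometric series and using strong convexity, gives

$$\|u_k-u^*\|\le\sqrt{2\kappa}\,e^{-k/(2\sqrt\kappa)}\|u^*\|+4\kappa^{3/2}\Delta.\tag{2.3}$$

**THEOREM 2.3.** *If $\epsilon\le(N\kappa)^{-r}$, a deterministic method with $s\le CrN^{1/r}$ and $W\le N(CK)^r$ succeeds on all of $\mathcal F(N,J,\kappa)$.*

*Proof.* Put $b=\lceil(N+2)^{1/r}\rceil$, and let $L$ be a sufficiently large absolute power of $N\kappa$. For $g=r,\dots,0$ we construct a procedure of depth $g$. It is given an interval $\mathcal I$ of at most $b^{r-g}-1$ indices, with values of norm at most $L^g$ for the adjacent states. It passes to its caller the states of the minimizer $x^{\mathcal I}$ of $\Gamma$ over $\mathcal I$, one at a time and each with error at most $\epsilon L^{-g}$. At depth $r$ the interval is empty. Depth $0$ gives the required method.

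By (2.1), $x^{\mathcal I}$ is a $\kappa$-Lipschitz function of the adjacent states, and it agrees with $x^*$ when they do. Hence $\|x^{\mathcal I}\|\le4\kappa L^g$. Choose at most $b-1$ checkpoints in $\mathcal I$ that leave subintervals of at most $b^{r-g-1}-1$ indices. Let $\Phi$ be the function of the checkpoints obtained by minimizing over the subintervals. Its Hessian is a Schur complement, so it obeys (2.1). Its gradient consists of the $\theta_j$ at the checkpoints, evaluated at the minimizing neighbors.

We apply (2.2) to $\Phi$. For each gradient, we call the procedure of depth $g+1$ on every subinterval and retain only its first and last states. Stored vectors are rounded to within $\epsilon L^{-g-1}$. The errors in (2.2) are then at most $\Delta=CN\epsilon L^{-g-1}$. By (2.3) and induction on $k$, all $u_k$ and $\tilde u_k$ have norm at most $CN\kappa^{3/2}L^g\le L^{g+1}$, so the calls are admissible.

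Since $L^r\le\epsilon^{-C}$, after $O(K)$ iterations the checkpoints have error at most $5\kappa^{3/2}\Delta$. One last call on each subinterval produces the other states with error at most $5\kappa^{5/2}\Delta+\epsilon L^{-g-1}\le\epsilon L^{-g}$.

Each index is a checkpoint at exactly one depth $g<r$ and accounts for at most $(CK)^{g+1}$ steps. Each depth holds a few counters and $O(b)$ vectors, of norm at most $\epsilon^{-C}$ and resolution no finer than $\epsilon^C$. As a point of a net in a ball, such a vector takes $O(J\log(1/\epsilon))$ bits. The storage is therefore $O(rb)$ states. ∎

## 3. Construction of hard problems

The method above solves its inner problems afresh at every outer iteration. We construct problems for which this repetition cannot be avoided. Linear least squares problems are attached to a tree of time intervals. The solution of each serves as a *key*, and one coupling in its parent is active only near that key. A parent needs many passes through all its couplings, and it has more children than there are keys that fit in memory.

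**ASSUMPTION 3.1.** *The number $\kappa$ exceeds a sufficiently large absolute constant, $\epsilon\le(N\kappa)^{-40r}$, and $J\ge K^{r+4}$.*

With an absolute constant $C_0\ge1$ to be fixed in Proposition 3.6, define

$$\mu=\frac{2C_0}\kappa,\quad\delta=\epsilon^{1/(2r+3)},\quad\Lambda=\frac12\log\frac1\delta,\quad Z=\Big\lfloor\frac{\Lambda}{96N\sqrt\mu}\Big\rfloor,\quad D=\lfloor\Lambda^2\mu^{-3/2}\rfloor.\tag{3.1}$$

Then $1/\kappa\le\mu\le1/4$, $\delta\le(N\kappa)^{-8}$, and $e^\Lambda\ge\kappa^4$. From now on $b=\lfloor N^{1/r}\rfloor$. For the construction we suppose that $b\ge2$ and $Z\ge1$.

Let $m$ be the largest multiple of $8$ with $4(r+1)mD<J$. Since $192(r+1)Z^{r+1}D<\Lambda^{r+3}\kappa^{(r+4)/2}\le J$, we have

$$m\ge48Z^{r+1},\qquad mD\ge\frac J{8(r+1)}.\tag{3.2}$$

Let $\mathcal E=\bigoplus_{i=1}^D(\mathbb R^m\oplus\mathbb R^m)$. The basic quadratic is a function of $\xi_1,\dots,\xi_n\in\mathcal E$, with $n\le2N$:

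$$E(\xi)=\frac12\sum_{l=1}^n\mu_l\|\xi_l\|^2+\frac12\sum_{l=1}^{n-1}\|\xi_{l+1}-\xi_l\|^2+\frac12\|P\xi_1-f\|^2+\frac12\|P'\xi_n\|^2.\tag{3.3}$$

Here $\mu\le\mu_l\le2\mu$, the matrices $P$ and $P'$ are orthogonal projections, and $Pf=f$. We denote the minimizer by $\bar\xi$.

**LEMMA 3.2.** *There are $\tau\ge\mu$ and $\nu>0$, depending only on the $\mu_l$, such that $(\tau I+P+\nu P')\bar\xi_1=f$. The number $a=\tau(1+\tau+\nu)/\nu$ satisfies $a\ge\mu$ and $\operatorname{arsinh}\sqrt a\le12N\sqrt\mu$.*

*Proof.* Eliminating $\xi_n,\dots,\xi_{l+1}$ and including the term with $\mu_l$ leaves the form $\frac12\xi_l^T(\tau_lI+\nu_lP')\xi_l$, where $\tau_n=\mu_n$, $\nu_n=1$, and

$$\tau_{l-1}=\mu_{l-1}+\frac{\tau_l}{1+\tau_l},\qquad\nu_{l-1}=\frac{\nu_l}{(1+\tau_l)(1+\tau_l+\nu_l)}.$$

Take $\tau=\tau_1$ and $\nu=\nu_1$. Since $\mu\le1/4$, induction gives $\mu\le\tau_l\le\min(2\sqrt\mu,2n\mu)$ and $\nu_l\le1$. Thus $1/\nu_{l-1}\le e^{4\sqrt\mu}(1+1/\nu_l)$, and $1/\nu\le ne^{4n\sqrt\mu}$. With $t=3n\sqrt\mu$ we obtain

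$$\mu\le a\le6n^2\mu e^{4n\sqrt\mu}\le(te^t)^2\le\sinh^2(2t).\qquad∎$$

Next we choose the angles between the two projections. They are distributed according to the harmonic measure of $[0,1]$ seen from $-a$. As a result, a residual polynomial of low degree cannot be small on average, whereas the usual Chebyshev bound controls only its maximum.

**LEMMA 3.3.** *There are $\lambda_1,\dots,\lambda_D\in[0,1]$ such that every real polynomial $q$ of degree at most $Z+1$ with $q(-a)=1$ satisfies*

$$\sum_{i=1}^D\log^+\big(e^\Lambda|q(\lambda_i)|\big)\ge D\Lambda/4.$$

*Proof.* Put $k=Z+1\le2Z$ and $\eta=2\operatorname{arsinh}\sqrt a$. By (3.1) and Lemma 3.2, $k\eta\le\Lambda/2$ and $D\ge44k^2/\sqrt\mu$. The map $\lambda(z)=(2-z-z^{-1})/4$ sends $e^{\mathrm i\vartheta}$ to $\sin^2(\vartheta/2)$ and $z_0=e^{-\eta}$ to $-a$. Let $\omega$ be the probability measure on $[0,\pi]$ with density

$$\frac{1-z_0^2}{\pi|e^{\mathrm i\vartheta}-z_0|^2}\ge\frac1\pi\sqrt{\frac a{1+a}}\ge\frac{\sqrt\mu}5.$$

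Set $F(\vartheta)=\log^+(e^\Lambda|q(\sin^2(\vartheta/2))|)$. Since $z^kq(\lambda(z))$ is a polynomial, the logarithm of its modulus is subharmonic. Comparing its value at $z_0$ with its Poisson integral gives

$$\bar F:=\int F\,d\omega\ge\Lambda-k\eta\ge\Lambda/2\ge1.$$

By Bernstein's inequality, the modulus of the trigonometric polynomial $q(\sin^2(\vartheta/2))$ is at least half its maximum on a subinterval of $[0,\pi]$ of length $1/(2k)$. That subinterval has measure at least $\sqrt\mu/(10k)$. Therefore

$$\max F\le\log2+10k\bar F/\sqrt\mu\le11k\bar F/\sqrt\mu.$$

The zeros of $q$ and $q'$ divide $[0,\pi]$ into at most $2k$ intervals on which $F$ is monotone. Hence the total variation of $F$ is at most $22k^2\bar F/\sqrt\mu\le D\bar F/2$.

Divide $[0,\pi]$ into $D$ intervals of equal measure, with midpoints $\vartheta_i$, and let $\lambda_i=\sin^2(\vartheta_i/2)$. These points do not depend on $q$. The sum $\sum_iF(\vartheta_i)$ differs from $D\bar F$ by at most the total variation, so it is at least $D\bar F/2$. ∎

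Fix a unit vector $e\in\mathbb R^m$ and an amplitude $\rho>0$. On the $i$th block of $\mathcal E$, let

$$P=\begin{bmatrix}1&0\\0&0\end{bmatrix}\otimes I_m,\quad P'=\begin{bmatrix}1-\lambda_i&\sqrt{\lambda_i(1-\lambda_i)}\\\sqrt{\lambda_i(1-\lambda_i)}&\lambda_i\end{bmatrix}\otimes I_m,\quad f=\begin{bmatrix}f_0e\\0\end{bmatrix},\tag{3.4}$$

where $f_0=\mu\rho/(2\sqrt D)$. Then $\|\bar\xi\|\le\|f\|/\mu=\rho/2$.

**PROPOSITION 3.4.** *Let $Y_0$ be spanned by $f$ and $m/4$ independent standard normal vectors in $\mathcal E$, and let $Y_{l+1}=Y_l+PY_l+P'Y_l$. Then*

$$\Pr\big[\operatorname{dist}(\bar\xi_1,Y_{2Z})\le\delta\rho\big]\le p:=e^{-mD\Lambda/32}.$$

*Proof.* Let $S_i\subset\mathbb R^m$ be spanned by both components of all the normal vectors in block $i$. The $S_i$ are independent, uniformly distributed subspaces of dimension $m/2$. Put $\Delta_i=\operatorname{dist}(e,S_i)\le1$.

Applying at most $2Z$ factors $P$ or $P'$ to $f$, followed by $P$, gives $(PP'P)^lf$ for some $l\le Z$. Hence for each element of $Y_{2Z}$ there is a polynomial $q_0$ of degree at most $Z$ such that, for every $i$, its first component in block $i$ lies in $f_0q_0(\lambda_i)e+S_i$.

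The $2\times2$ matrix representing $\tau I+P+\nu P'$ on block $i$ has determinant $\nu(\lambda_i+a)$. The corresponding component of $\bar\xi_1$ is therefore

$$f_0\Big(1-\frac\beta{\lambda_i+a}\Big)e,\qquad\text{where}\quad\beta=\frac{\tau(\tau+\nu)}\nu,\quad\frac\beta{1+a}=\frac\tau{1+\tau}\ge\frac\mu2.$$

Suppose that the element is within $\delta\rho$ of $\bar\xi_1$. The polynomial $q(\lambda)=1+(q_0(\lambda)-1)(\lambda+a)/\beta$ then satisfies $f_0(\mu/2)|q(\lambda_i)|\Delta_i\le\delta\rho$. Since $e^\Lambda\ge\kappa^4$ is large,

$$|q(\lambda_i)|\Delta_i\le4\sqrt D\mu^{-2}\delta\le4\Lambda\kappa^{11/4}e^{-2\Lambda}\le e^{-\Lambda}.$$

Lemma 3.3 now gives $\prod_i\Delta_i^{-1}\ge e^{D\Lambda/4}$. On the other hand, $\Delta_i^2$ has the distribution $\mathrm{Beta}(m/4,m/4)$, so

$$\mathbb E\,\Delta_i^{-m/4}=\prod_{l=1}^{m/8}\frac{m/2-l}{m/4-l}\le3^{m/8}.$$

By independence and Markov's inequality, the probability is at most $3^{mD/8}e^{-mD\Lambda/16}\le p$. ∎

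The next lemma provides a coupling between $v$ and $w$ that is active only when $u$ is near $z$. The loss of convexity is small because $u$ varies on a much larger scale than $v$ and $w$.

**LEMMA 3.5.** *Let $U$ be orthogonal on $\mathcal E$, $z\in\mathcal E$, and $\rho>0$. There is a smooth function $G(u,v,w)\ge0$ on $\mathcal E^3$, called a gate, with the following properties.*

(a) *$-C\delta I\preceq\nabla^2G\preceq CI$ everywhere.*

(b) *$G=\frac12\|w-Uv\|^2$ when $\|u-z\|\le\rho/(2\delta)$ and $\|(v,w)\|\le\rho$.*

(c) *$G$ is a smooth function of $\|u-z\|^2$, $\|(v,w)\|^2$, and $w^TUv$, determined by $\rho$ and $\delta$. When $\|u-z\|>\rho/\delta$, it depends on $\|(v,w)\|^2$ alone.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Fix a smooth convex $\sigma$ with $\sigma(t)=\max(t,0)$ for $|t|\ge1$. Define

$$G_1=\tfrac12\|(v,w)\|^2-\chi\big(\delta^2\|u-z\|^2/\rho^2\big)\,w^TUv,\qquad G_2=2\|(v,w)\|^2-3\rho^2,$$

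and $G=G_1+\rho^2\sigma((G_2-G_1)/\rho^2)$. Since $0\le G_1\le\|(v,w)\|^2$, we have $G\ge0$, with $G=G_1$ for $\|(v,w)\|\le\rho$ and $G=G_2$ for $\|(v,w)\|\ge2\rho$. This proves (b) and (c).

It remains to prove (a) for $\|(v,w)\|\le2\rho$. There the $(v,w)$ diagonal block of $\nabla^2G_1$ lies between $0$ and $2I$. The other blocks have norm at most $C\delta$, because the first two derivatives of the cutoff in $u$ are $O(\delta/\rho)$ and $O(\delta^2/\rho^2)$. Also $\|\nabla(G_2-G_1)\|\le C\rho$. The claim follows from $0\le\sigma'\le1$, $0\le\sigma''\le C$, and

$$\nabla^2G=(1-\sigma')\nabla^2G_1+\sigma'\nabla^2G_2+\rho^{-2}\sigma''\,\nabla(G_2-G_1)\nabla(G_2-G_1)^T.\qquad∎$$

We now assemble the objective function. In $\mathbb R^J$ reserve $2(r+1)$ disjoint copies of $\mathcal E$, called *channels* and labeled $(g,0)$ and $(g,1)$ for $0\le g\le r$. A *cell of level $g$* is a time interval $[lb^g,(l+1)b^g)\subset[0,b^r)$ with $l$ an integer. Its amplitude is $\rho_g=\delta^{2g+1}$. There are at most $2N$ cells, and the one of level $r$ is the *root*.

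A cell of level $g\ge1$ has $b$ children of level $g-1$, with left endpoints $t_1<\dots<t_b$. Put $t_0=t_1$ and $t_{b+1}=t_b$. For $0\le i\le b$, *segment $i$* of the cell consists of the variables in channel $(g,i\bmod2)$ at times $t_i,\dots,t_{i+1}$. A cell of level $0$ has only segment $0$, which is channel $(0,0)$ at its single time. No variable belongs to two segments.

Give every segment an independent, Haar distributed orthogonal matrix on $\mathcal E$. Within a cell we write $V_i$ for the matrix of segment $i$. List the variables of the cell segment by segment, in time order, and multiply those of segment $i$ by $V_i^T$. This gives vectors $\xi_1,\dots,\xi_n$ with $n\le2b^g\le2N$. To them we associate (3.3)–(3.4), with $\mu_l=\mu$ and $\rho=\rho_g$. The variable $V_0\xi_1$, located at the left endpoint of the cell, is its *key variable*. The vector $V_0\bar\xi_1$ is its *key*.

Each cell contributes the following terms, each of which involves a single time.

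- The end terms $\frac12\|P\xi_1-f\|^2$ and $\frac12\|P'\xi_n\|^2$.
- If $g\ge1$, a gate at each time $t_i$, $1\le i\le b$, with $\rho=\rho_g$ and $U=V_iV_{i-1}^T$. Here $u$ and $z$ are the key variable and the key of child $i$, $v$ is the last variable of segment $i-1$, and $w$ is the first variable of segment $i$.

Let $\psi_j(x_j)\ge0$ be the sum of all terms at time $j$. In (1.1) take

$$M_j(x)=x,\qquad H_j(x)=\Big(\sqrt\mu\,x,\ \sqrt{1+2\psi_j(x)}\Big),\qquad y_j=0,\qquad R_j=I.$$

In $H_0$ replace $\mu$ by $\mu/2$, and take $x_B=0$ and $Q_B=2\mu^{-1}I$. Let $Q_j$ be diagonal, equal to $1$ on the channels in which times $j$ and $j+1$ belong to the same segment, and equal to $\epsilon^{-2}$ elsewhere. Up to an additive constant,

$$\Gamma=\frac\mu2\sum_j\|x_j\|^2+\sum_j\psi_j(x_j)+\frac12\sum_j\|x_{j+1}-x_j\|_{Q_j^{-1}}^2.\tag{3.5}$$

Let $\bar x$ be the trajectory with $\xi=\bar\xi$ in every cell and all other variables zero.

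**PROPOSITION 3.6.** *For a suitable $C_0$ and every choice of the orthogonal matrices, $\Gamma/C_0\in\mathcal F(N,J,\kappa)$ and $\|x^*-\bar x\|\le\epsilon$.*

*Proof.* Each variable occurs in at most two gates, two end terms, and two model terms. By Lemma 3.5(a), there is an absolute $C_0$ with $-C_0\delta I\preceq\nabla^2\psi_j\preceq C_0I$ and $\nabla^2\Gamma\preceq C_0I$. Since $\delta\le1/\kappa$, we also have $\nabla^2\Gamma\succeq(\mu/2)I=(C_0/\kappa)I$. Division by $C_0$ amounts to rescaling the covariances.

Near $\bar x$, Lemma 3.5(b) applies to every gate, which therefore equals the term $\frac12\|\xi_{l+1}-\xi_l\|^2$ joining its two segments. Thus, near $\bar x$, (3.5) is the sum of the quadratics (3.3) of all cells, the $\mu$-terms of the unused variables, and the model terms of weight $\epsilon^2$. Only the last contribute to the gradient at $\bar x$. Since $\|\bar x\|\le\sqrt N\delta\le1/2$, we obtain $\|\nabla\Gamma(\bar x)\|\le2\epsilon^2$. Hence $\|x^*-\bar x\|\le4\epsilon^2/\mu\le\epsilon$, and $\|x^*\|\le1$. ∎

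## 4. Lower bound analysis

We allow the method more information than Definition 2.2 does. It knows the covariances and the data. For each of the three submitted states $x_l$, it receives the values and Jacobians of $M_l$ and $H_l$, together with the derivatives of those Jacobians along a direction $\dot x_l$ submitted with $x_l$. These *extended responses* supply what the shooting recursions of [1, 14] and their adjoints require. For our problems they are determined by

$$\psi_l(x_l),\qquad\nabla\psi_l(x_l),\qquad\nabla^2\psi_l(x_l)\dot x_l,\qquad l=j-1,j,j+1.\tag{4.1}$$

**DEFINITION 4.1.**

(a) *A step hits a cell of level $g$ if it submits a state at the left endpoint of the cell whose key variable is within $\delta\rho_g$ of the key.*

(b) *A round of a cell of positive level is a set of consecutive steps during which all its children are hit. A round of a cell of level $0$ is any single step.*

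(c) *In a sequence of steps, a cell is hit early if it is hit and the steps before its first hit do not contain $Z$ disjoint rounds of that cell.*

Note that $\rho_g/\delta=\delta\rho_{g-1}$. By Lemma 3.5(c), a gate contributes nothing involving $U$ or $z$ to (4.1) unless the step hits the corresponding child.

**LEMMA 4.2.** *Fix a deterministic adaptive strategy with unlimited memory and at most $Z^{r+1}$ steps, and fix $k$ distinct cells. The probability that all of them are hit early is at most $p^k$.*

*Proof.* We sample the orthogonal matrices as they are needed. At any moment each matrix $V$ has been fixed on a subspace $X$. Conditionally on the past, it is a uniformly distributed isometry from $X^\perp$ onto $(VX)^\perp$. Give each cell its own list of $m/4$ independent standard normal vectors in $\mathcal E$. We use two operations, both of which preserve this conditional distribution.

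- To evaluate $V^Tv$ for $v\notin VX$, take the next unused vector $\zeta$ in the list of the cell. Map its normalized projection on $X^\perp$ to the normalized projection of $v$ on $(VX)^\perp$. Then $X$ becomes $X+\mathbb R\zeta$.
- To evaluate $V\xi$ for $\xi\notin X$, sample the image using separate randomness. Then $X$ becomes $X+\mathbb R\xi$.

Each step is answered in two stages. First, we evaluate $V^Tv$ for every segment variable $v$ in the submitted states and directions. This uses at most $12$ normal vectors per cell, so the lists suffice by (3.2). It also determines which cells are hit, since $\|u-V_0\bar\xi_1\|=\|V_0^Tu-\bar\xi_1\|$.

Second, we evaluate the remaining products needed for (4.1). For a given cell, write $X_i$ for the subspace of $V_i$ after the first stage. By Lemma 3.5(c), the products are of four kinds:

1. $V_0f$, and $V_0P\xi$ with $\xi\in X_0$;
2. $V_bP'\xi$ with $\xi\in X_b$, where the index $b$ is read as $0$ at level $0$;
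3. if child $i$ is hit, $V_i\xi$ with $\xi\in X_{i-1}$, and $V_{i-1}\xi$ with $\xi\in X_i$;
4. if the cell itself is hit, $V_0\bar\xi_1$.

Form the spaces $Y_l$ of Proposition 3.4 from the entire list of the cell, and consider the steps before its first hit. The fourth kind does not occur during these steps. Suppose that at some moment all $X_i$ lie in $Y_l$. After one more step they all lie in $Y_{l+1}$. The same is true after *any number* of steps during which one fixed child $i$ is never hit. Indeed, $X_0,\dots,X_{i-1}$ then remain in the $P$-invariant space $Y_l+PY_l$, while $X_i,\dots,X_b$ remain in the $P'$-invariant space $Y_l+P'Y_l$.

Now suppose that the cell is hit early. If its level is positive, divide the preceding steps greedily into shortest rounds and a remainder. There are at most $Z-1$ rounds. Some child is missed by the remainder, and some child is missed by each round without its last step. Hence all $X_i$ lie in $Y_{2Z-1}$ just before the hit. At level $0$ this holds because fewer than $Z$ steps have been taken.

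The first stage of the hitting step adds only vectors from the list. Thus $V_0^Tu\in Y_{2Z}$, and $\operatorname{dist}(\bar\xi_1,Y_{2Z})\le\delta\rho_g$. This last event depends only on the list of the cell. The lists are independent, so Proposition 3.4 completes the proof. ∎

The probability in Lemma 4.2 is small enough to survive a union bound over all contents of the memory. This gives the main result.

**THEOREM 4.3.** *Let Assumption 3.1 hold, and let $1\le s\le cN^{1/r}/r^2$. Every $s$-state method that succeeds with probability at least $1/2$ on each member of $\mathcal F(N,J,\kappa)$ has*

$$W\ge\Big(\frac{cK}{rN}\Big)^{r+1}.$$

*This remains true if responses are extended and only $x_0^*$ is to be estimated.*

*Proof.* By (3.1), $\Lambda/(96N\sqrt\mu)\ge2cK/(rN)$ for small $c$. If $Z=0$, the claim is trivial. Otherwise $Z\ge cK/(rN)$, and it suffices to rule out $W<Z^{r+1}$. Suppose that this inequality holds, and draw $\Gamma$ as in Section 3. By averaging, we may fix the seed so that the method is deterministic and still succeeds with probability at least $1/2$.

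By (3.1) and (3.2), $p<1/4$ and $p\le\epsilon^{J/(5120r^2)}$. For small $c$, the hypothesis on $s$ gives $b\ge5120r^2(s+2)$. Hence $p^b\le\epsilon^{(s+2)J}$.

For every step number $t$ and every possible string, starting the method at step $t$ with that string defines a deterministic strategy. There are at most $W\epsilon^{-sJ}$ such strategies and at most $N$ cells of positive level. By Lemma 4.2, the probability that one of these strategies hits all $b$ children of some cell early is at most

$$WN\epsilon^{-sJ}p^b\le JN\epsilon^{2J}<1/4.$$

The actual run hits the root early with probability at most $p<1/4$. Therefore there is a problem on which the method succeeds and neither event occurs. Fix such a problem.

We claim that, in the actual run, every round of a cell of level $g$ has at least $Z^g$ steps. This is clear for $g=0$. For $g\ge1$, the run from the beginning of the round onward is the run of one of the strategies above. Some child is not hit early by that strategy. Its first hit occurs within the round, so the round contains $Z$ disjoint rounds of that child. The claim follows by induction.

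By Proposition 3.6, the estimate written for $x_0^*$ is within $2\epsilon\le\delta\rho_r$ of $\bar x_0$. The step that writes it therefore hits the root. The root is not hit early, so the run contains $Z$ disjoint rounds of the root. Hence $W\ge Z^{r+1}$, a contradiction. ∎

Let $W^*(s)$ be the least number of steps of an $s$-state method that succeeds with probability at least $1/2$ on each member of $\mathcal F(N,J,\kappa)$.

**COROLLARY 4.4.**

(a) *Under Assumption 3.1, if $r\ge2$ and $CrN^{1/r}\le s\le cN^{1/(r-1)}/r^2$, then*

$$\big(cK/(rN)\big)^r\le W^*(s)\le N(CK)^r.$$

*For fixed noninteger $1/\alpha>1$ and large $N$, this applies to $s=N^\alpha$ with $r=\lceil1/\alpha\rceil$.*

(b) *Fix $A\ge2$, and let $\kappa=N^4$ and $\epsilon=e^{-\log^2N}$. For large $N$ and $J$ sufficiently large in terms of $N$,*

$$W^*(\log^AN)=N^{\Theta(\log N/\log\log N)},\qquad W^*(CN)=O(N^3\log^2N).$$

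*Proof.* For (a), use Theorem 2.3 with $r$ and Theorem 4.3 with $r-1$. In (b), $K=N^2\log^2N$. Use Theorem 4.3 with $r=\lfloor\log N/((A+3)\log\log N)\rfloor$, and Theorem 2.3 with $r=\lceil\log N/\log\log N\rceil$ and with $r=1$. The conditions on $s$ and $\epsilon$ hold for large $N$. ∎

**Discussion.** The case $r=1$ of Theorem 4.3 says that a method with at most $cN$ states needs work of order $K^2$ on a given horizon. Here $\kappa$ may be a fixed constant, in which case the work is at least quadratic in the number of digits. A linear convergence guarantee that is uniform over the class and the state dimension thus requires storage proportional to $N$. This is the order of storage at which [14] proves stability. Corollary 4.4(b) shows that logarithmic checkpointing has no counterpart on this class whose work is independent of $J$ and polynomial in $N$, $\kappa$, and $\log(1/\epsilon)$.

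The problems (3.5) have the identity as their model, every component is observed, and the minimizer is unique. Their difficulty therefore does not come from unstable dynamics, lack of observability, or local minima. They do have widely varying model error variances, which Appendix A removes at the price of a logarithmic factor in the storage threshold. We do not claim the lower bound under the joint hypotheses of linear observations and small nonlinearity used in [14, Theorem 3.11].

## 5. Conclusions

For strongly convex weakly constrained problems, at high accuracy and in high dimension, each further root taken of the storage costs another factor of $\sqrt\kappa\log(1/\epsilon)$ in the worst case. Nested checkpointing attains this exponent. Away from the thresholds, no form of shooting, compression, or randomization improves it.

Our bounds leave three gaps. The storage thresholds differ by a factor of order $r^3$. The work bounds differ by a factor depending on $N$ and $r$, so that for $r=1$ the lower bound exceeds the full-memory cost only when $K$ is larger than a multiple of $N^3$. Finally, Assumption 3.1 excludes moderate accuracy, and it excludes state dimensions smaller than the number of evaluations.

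## Appendix A. Constant model error covariance

The large variances in (3.5) serve only to separate segments. Contracting and expanding dynamics can do the same. Put $\ell=\lceil2\log_2(1/\epsilon)\rceil$ and $h=2\ell+2$.

**PROPOSITION A.1.** *Let Assumption 3.1 hold, and let $1\le s\le c(N/h)^{1/r}/r^2$. The conclusion of Theorem 4.3 holds for the subclass in which all $Q_j$ equal one multiple of $I$ and each $M_j$ is a diagonal matrix with entries in $\{1/2,1,2\}$.*

*Proof.* Repeat the construction with $b=\lfloor(N/h)^{1/r}\rfloor$, moving each time $t$ to $\ell+ht$. A segment now covers all times between its new endpoints, and still $n\le2N$. Attach to both ends of each segment a tail of $\ell$ further times in its channel. The extended segments are disjoint and lie in $[0,N)$. Take $Q_j=I$. Let the model multiplier be $2$ on the $\ell$ transitions leading into a segment, $1/2$ on the $\ell$ transitions leading out of it, and $1$ elsewhere.

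Number the variables of a tail outward as $v_1,\dots,v_\ell$, and let $v_0$ be the segment variable to which it is attached. Its contribution to $\Gamma$ is

$$\frac12\sum_{i=1}^\ell\big(\beta\|v_i-v_{i-1}/2\|^2+\mu\|v_i\|^2\big),\qquad\beta\in\{1,4\}.$$

Backward elimination shows that the minimum is $\frac12\mu'\|v_0\|^2$ for some $\mu'\ge0$, and that the minimizer satisfies $\|v_i\|\le\|v_{i-1}\|/2$. Testing with $v_i=2^{-i}v_0$ gives $\mu'\le\mu/3$. After the tails are eliminated, the quadratic of each cell is therefore (3.3) with $\mu\le\mu_l\le2\mu$. Use these weights to define the projections and keys, and extend $\bar x$ by the minimizing tails.

The Hessian bounds of Proposition 3.6 persist, with a larger $C_0$ if necessary, and $\|\bar x\|\le2\sqrt N\delta$. The model terms outside the extended segments involve only unused variables and outer ends of tails, where $\|v_\ell\|\le\epsilon^2\|v_0\|$. Thus $\|\nabla\Gamma(\bar x)\|\le C\epsilon^2$ and $\|x^*-\bar x\|\le\epsilon$. The tails occur in no $\psi_j$, so the proofs in Section 4 apply with the new value of $b$. ∎

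## Appendix B. Linear observation operators

The nonlinearity can also be placed in the model. As noted after Definition 2.1, the Hessian bounds must then be local. Let $\Omega$ be the set of trajectories whose states all have norm at most $c_1$, where $c_1$ is a small absolute constant.

**PROPOSITION B.1.** *Under the hypotheses of Proposition A.1, the same lower bound holds for estimating the minimizer over $\Omega$ on the following class. The $H_j$ are linear and injective, and all $Q_j$ equal one multiple of $I$. On $\Omega$, the bounds (2.1) hold and $\nabla M_j$ and its inverse have norm at most $C$. The minimizer is interior to $\Omega$.*

*Proof.* Start from the problems of Appendix A, and denote their model matrices by $A_j$. One coordinate lies outside all channels. Call it $\omega$, and write a state as $(x,\omega)$. The numbers $\bar\psi_j=\psi_j(\bar x_j)$ do not depend on the orthogonal matrices, and $\psi_N=0$. Take

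$$M_j(x,\omega)=\big(A_jx,\ \omega+1+\psi_j(x)-\bar\psi_j\big),\qquad H_j(x,\omega)=(\sqrt\mu\,x,\omega),\qquad y_j=(0,d_j),$$

where $d_0=1$, $d_N=-1$, and $d_j=0$ otherwise. Let $Q_j=R_j=I$, except that the quadratic term at time $0$ is shared equally between observation and background. The new objective consists of the model and $\mu$-terms in $x$ from Appendix A, together with

$$\frac12\sum_{j=0}^N(\omega_j-d_j)^2+\frac12\sum_{j=0}^{N-1}w_j^2,\qquad w_j=1+\psi_j(x_j)-\bar\psi_j+\omega_j-\omega_{j+1}.$$

Since $\|\nabla\psi_j(0)\|\le\delta$ and $\|\nabla^2\psi_j\|\le C$, we have $\|\nabla\psi_j\|\le1$ on $\Omega$ for small $c_1$. This bounds the block triangular matrix $\nabla M_j$ and its inverse. As $\|\bar x\|\le c_1/2$, it also gives $|w_j-1|\le4c_1\le1/2$ on $\Omega$. The Hessian of $\frac12w_j^2$ is $\nabla w_j\nabla w_j^T+w_j\nabla^2\psi_j$, which lies between $-C\delta I$ and $CI$. Hence $(\mu/2)I\preceq\nabla^2\Gamma\preceq C_0I$ on $\Omega$ for a suitable $C_0$, and we rescale as before.

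At $(\bar x,0)$ every $w_j$ equals $1$. The gradient in $\omega$ vanishes there, and the gradient in $x$ is that of Appendix A. The minimizer over $\Omega$ is therefore within $\epsilon$ of $(\bar x,0)$ and is interior. Extended responses are again determined by (4.1), so the proofs in Section 4 apply. ∎
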